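\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ord}{\mathcal{O}}
\newenvironment{pf}{\par\noindent\textbf{Proof:} }{\hfill$\blacksquare$\par\medskip}

\title{What the Spectrum of a Linear Bayesian Network Determines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear Bayesian Network (BN) is a system of linear equations with independent errors, indexed by a directed acyclic graph (DAG). For almost all weights, the eigenvalues of its normalized inverse covariance matrix are known to decide whether the moral graph is a forest. We find every property of the DAG that they decide in this sense. The answer is a short list of matching invariants of the moral graph, together with one bit for each component that is not a tree. The bit records whether the eigenvalues $\lambda\neq1$ of that component satisfy $\sum 1/(1-\lambda)=0$. The classification rests on a determination of all polynomial relations among the eigenvalues of a connected BN. We also determine these relations for symmetric matrices with zero diagonal on an arbitrary connected graph.
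\end{abstract}

\textbf{Keywords:} Bayesian Network, Structural hypergraph, Moral graph, Algebraic independence, Hollow matrix, Inverse eigenvalue problem

\textbf{MSC:} 05C50, 05C70, 15A29, 62H22

\section{Introduction}

A Bayesian Network (BN) encodes the dependence among $p$ variables in a directed acyclic graph (DAG). Recovering all edges of the DAG from data is hard. Duttweiler, Thurston and Almudevar \cite{dta} therefore proposed reading global features of a linear BN from the $p$ eigenvalues of its normalized inverse covariance matrix $\Omega$.

They obtained two kinds of result. The first is an inequality: if no vertex has more than $K$ parents, then $\lambda_1(\Omega)\le K+1$. Its case $K=1$ became a hypothesis test in \cite{dta2}. The second is an identity: for almost all weights, the spectrum is symmetric about $1$ exactly when the moral graph is a forest. The inequality can only refute a property of the DAG, while the identity decides one. This raises the question of which other properties the spectrum decides, and in particular whether indegree $2$ or $3$ has an identity of its own.

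We answer this question completely. Theorem \ref{thm:dag} lists all polynomial relations among the eigenvalues of a connected BN. Beyond the trace, the multiplicity of the eigenvalue $1$ and the symmetry for trees, there is exactly one more relation. It involves reciprocals and holds for an explicit class of DAGs. Theorem \ref{thm:graph} solves the same problem for undirected models. Theorem \ref{thm:id} shows that the spectrum almost surely determines a certain \textit{signature} of the DAG, and that every property it determines is a function of the signature.

The matrix $I-\Omega$ is \textit{hollow}, meaning that its diagonal is zero, and the closest work outside \cite{dta} concerns hollow matrices with a given graph. Harary's expansion \cite{harary} shows which coefficients of their characteristic polynomials can be nonzero, and so gives their maximum rank \cite{grood, dahlgren}. Dahlgren et al.\ \cite{dahlgren} study their inverse eigenvalue problem and observe that the usual tool, a strong spectral property, is not available. Fallat and Parenteau \cite{fallat} realize simple symmetric spectra on trees with a perfect or nearly perfect matching. Hassani Monfared and Mallik \cite{monfared} relate matchings to the spectra of skew-symmetric matrices. We do not claim the bipartite cases below as new. Our contribution is the independence of the coefficients when odd cycles are present. For a BN there is the added difficulty that the entries of $\Omega$ are not free: a DAG with $p-1$ edges can have a complete moral graph.

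Section 2 fixes notation. Section 3 describes the relations among the eigenvalues, and Section 4 describes what they identify. Section 5 is a short discussion. The three theorems are proved in Appendices A, B and C.

\section{Background}

\subsection{Linear Bayesian Networks}

\begin{dfn}
Let $G=(V,E)$ be a DAG with $V=\{v_1,\dots,v_p\}$. A \textit{linear BN} on $G$ is a random vector satisfying $X=A^TX+\epsilon$. Here $A_{ij}=\beta_{ij}$ if $v_i\to v_j$ and $A_{ij}=0$ otherwise, and the errors are independent with variances $\sigma_i^2>0$. Let $\Sigma$ be the covariance matrix of $X$ and let $M$ be the diagonal part of $\Sigma^{-1}$. We put
\[
\Omega=M^{-1/2}\Sigma^{-1}M^{-1/2},\qquad C=I-\Omega .
\]
\end{dfn}

The parameters $(\beta,\sigma)$ range over $\Theta_G=\R^E\times(0,\infty)^p$, and \textit{almost surely} refers to Lebesgue measure on $\Theta_G$. We allow zero weights, so that $\Theta_{G'}\subseteq\Theta_G$ for every subgraph $G'$ of $G$. A vertex missing from $G'$ is regarded as isolated, which adds a zero row and column to $C$. Connectivity in a DAG ignores directions.

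\begin{dfn}
The \textit{structural hypergraph} of $G$ has the hyperedges $e_k=\{v_k\}\cup pa(v_k)$, where $pa(v_k)$ is the set of parents of $v_k$. The \textit{moral graph} $G_M$ joins two vertices when they lie in a common hyperedge. An edge of $G_M$ whose ends are not adjacent in $G$ is a \textit{marriage}. Its ends have a common child.
\end{dfn}

The components of $G$ and $G_M$ have the same vertex sets, and $G_M$ is a forest exactly when no vertex has two parents. By \cite[Theorem 1]{dta}, $\Sigma^{-1}=HH^T$, where $H$ is the weighted incidence matrix of the structural hypergraph:
\[
H_{kk}=1/\sigma_k,\qquad H_{ik}=-A_{ik}/\sigma_k\quad(i\ne k).
\]
We write $\theta_i=1-\lambda_i(\Omega)$ for the eigenvalues of $C$ and $s_k$ for their $k$th elementary symmetric function. Thus $s_k$ is the sum of the $k\times k$ principal minors of $C$, and knowing $s_1,\dots,s_p$ is the same as knowing the spectrum. Since $C$ is similar to $I-M^{-1}HH^T$, each $s_k$ is a rational function without poles on $\Theta_G$. Functions are \textit{algebraically independent} if no nonzero real polynomial in them vanishes identically.

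\subsection{Elementary Subgraphs}

\begin{dfn}
A subgraph of an undirected graph $\Gamma$ is \textit{elementary} if each of its components is a single edge or an odd cycle. Its \textit{order} is its number of vertices. We write $\Ord(\Gamma)$ for the set of orders of nonempty elementary subgraphs, and $r(\Gamma)$ for the largest of them, with $r(\Gamma)=0$ if $\Gamma$ has no edges.
\end{dfn}

The number $r(\Gamma)$ is twice the fractional matching number. We will often use two simple facts. First, a path or cycle of even order can be split into disjoint edges, and so can an odd cycle with one vertex removed. Second, a chord of an odd cycle divides its vertices into a shorter odd cycle and a path of even order. Hence the cycles of an elementary subgraph can be made chordless without changing its vertex set.

\section{Relations Among the Eigenvalues}

\subsection{Connected Bayesian Networks}

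The spectrum of a BN is the union of the spectra of its components, and different components have separate parameters. It is therefore enough to find the relations for a connected DAG.

\begin{dfn}
Let $G$ be a connected DAG and let $r=r(G_M)$. We say that $G$ has \textit{tree type} if $G_M$ is a tree. Otherwise $G$ is \textit{ordinary} if $r-1\in\Ord(G_M)$, and \textit{exceptional} if $r-1\notin\Ord(G_M)$.
\end{dfn}

\begin{thm}\label{thm:dag}
Let $G$ be a connected DAG and let $r=r(G_M)$. Then $C$ has rank at most $r$, with equality almost surely. The functions $s_k$ with $k\in\Ord(G_M)$ are algebraically independent on $\Theta_G$, and all other $s_k$ with $k\ge1$ vanish identically. Moreover,
\[
\Ord(G_M)=\begin{cases}
\{2,4,\dots,r\}&\text{if $G$ has tree type,}\\
\{2,3,\dots,r\}&\text{if $G$ is ordinary,}\\
\{2,3,\dots,r\}\setminus\{r-1\}&\text{if $G$ is exceptional.}
\end{cases}
\]
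In the last case $r$ is twice the matching number of $G_M$, and $r\ge6$.
\end{thm}

For an ordinary DAG, then, the $r$ eigenvalues different from $1$ obey only the trace relation. When $C$ has rank $r$, the ratio $s_{r-1}/s_r$ is the sum of the reciprocals of its nonzero eigenvalues. So an exceptional DAG obeys exactly one further relation, namely that almost surely
\begin{equation}\label{eq:recip}
\sum_{\lambda_i(\Omega)\ne1}\frac{1}{1-\lambda_i(\Omega)}=0 .
\end{equation}

For an example, take $v_1\to v_3\leftarrow v_2$ and add $v_i\to v_{i+3}$ for $i=1,2,3$. The moral graph is a triangle with a pendant edge at each corner. It has a perfect matching and no elementary subgraph of order $5$, so this DAG is exceptional. If the three extra vertices instead form a path $v_3\to v_4\to v_5\to v_6$, the DAG is ordinary and \eqref{eq:recip} almost surely fails. The two DAGs have the same indegree at every vertex.

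\subsection{Undirected Models}

In an undirected Gaussian graphical model on $\Gamma$, the matrix $C$ ranges over an open set of hollow matrices supported on $\Gamma$. A moral graph is a forest or contains a triangle, but a general graph can have any odd girth, so more patterns occur.

\begin{thm}\label{thm:graph}
Let $\Gamma$ be a connected graph, and let $C$ range over the real symmetric hollow matrices whose entries vanish off the edges of $\Gamma$. The functions $s_k$ with $k\in\Ord(\Gamma)$ are algebraically independent, and all other $s_k$ with $k\ge 1$ vanish identically. In particular, the set of spectra has dimension $|\Ord(\Gamma)|$.
\end{thm}

Together, the two theorems show that a BN obeys exactly the same spectral identities as the undirected model on its moral graph, which may have many more parameters.

\section{What the Eigenvalues Identify}

\subsection{The Signature}

We now allow $G$ to be disconnected.

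\begin{dfn}
A function $\psi$ on the set of DAGs with $p$ vertices is \textit{spectrally identifiable} if there is a function $f$ such that, for every such DAG $G$,
\[
f\big(\lambda_1(\Omega),\dots,\lambda_p(\Omega)\big)=\psi(G)\quad\text{almost surely on }\Theta_G .
\]
\end{dfn}

In this language, Theorem 3 and Lemma 1 of \cite{dta} say that having maximum indegree at most $1$ is spectrally identifiable.

\begin{dfn}
The \textit{signature} of a DAG consists of
\begin{itemize}
\item the sum $\nu_0$ of the matching numbers of its components of tree type, and
\item the multiset of pairs $(r,\tau)$, one for each other component $G'$, where $r=r(G'_M)$ and $\tau$ records whether $G'$ is ordinary or exceptional.
\end{itemize}
\end{dfn}

\begin{thm}\label{thm:id}
A function on the DAGs with $p$ vertices is spectrally identifiable if and only if it depends only on the signature.
\end{thm}

The proof gives an explicit rule. List the nonzero numbers $\theta_i$ and find the minimal nonempty sublists with sum zero. Almost surely these partition the list. The number of parts of size $2$ is $\nu_0$. Each larger part comes from one component, its size is $r$, and the component is exceptional exactly when the reciprocals in that part also sum to zero.

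\subsection{Indegree}

Theorem \ref{thm:id} shows, for instance, that the spectrum counts the components in which some vertex has two parents. It also shows that the symmetry criterion of \cite{dta} has no analogue for larger indegrees.

\begin{cor}
For $2\le K\le p-2$, having maximum indegree at most $K$ is not spectrally identifiable.
\end{cor}

\begin{pf}
The DAG formed by $v_1\to v_3\leftarrow v_2$ and $v_3\to v_4\to\dots\to v_p$ has maximum indegree $2$, and a complete DAG has maximum indegree $p-1$. Both are ordinary with $r=p$.
\end{pf}

\section{Discussion and Future Work}

The signature can be estimated consistently. For fixed $p$ and errors with finite fourth moments, the eigenvalues computed from $n$ independent samples have error $O_P(n^{-1/2})$. One can therefore apply the rule of Section 4, treating an eigenvalue, sum or reciprocal sum as zero when its absolute value is below $n^{-1/4}$. This is consistent for almost all parameters. We make no claim of uniformity, and a practical test of \eqref{eq:recip} would need more work.

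Our results concern identities, and rules that must be correct for every DAG. They leave room for inequalities such as $\lambda_1(\Omega)\le K+1$, which refute a hypothesis for some weights. Theorem \ref{thm:dag} gives the dimension of the set of spectra of a DAG, and describing the boundary of that set is a natural next problem.

\appendix

\section{Theorem 1}

The plan is to find nested subgraphs of $G$ on which the rank of $C$ takes every value in $\Ord(G_M)$. The obstacle is that deleting a vertex can also delete marriages between its parents.

\subsection{Independence and Rank}

\begin{lem}\label{lem:ind}
Let $\Theta'\subseteq\Theta$ be nonempty convex sets, each open in its affine hull, and let $f_1,\dots,f_m$ be rational functions without poles on $\Theta$. Suppose that $f_1,\dots,f_{m-1}$ are algebraically independent on $\Theta'$, and that $f_m$ vanishes on $\Theta'$ but not on all of $\Theta$. Then $f_1,\dots,f_m$ are algebraically independent on $\Theta$.
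\end{lem}

\begin{pf}
Suppose $P(f_1,\dots,f_m)=0$ with $P\ne0$. Since $f_m\ne0$ on a dense subset of $\Theta$, we may divide $P$ by a power of its last variable and assume that $P(y_1,\dots,y_{m-1},0)\ne0$. Restricting to $\Theta'$ gives a contradiction.
\end{pf}

A real symmetric matrix of rank $k$ has $s_k\ne0$ and $s_j=0$ for $j>k$. Starting from the edgeless subgraph and applying Lemma \ref{lem:ind} repeatedly, we obtain the following principle, for both DAGs and undirected graphs.

\begin{quote}
$(\ast)$ If the maximum ranks of $C$ on a nested sequence of subgraphs are $0<k_1<\dots<k_m$, then $s_{k_1},\dots,s_{k_m}$ are algebraically independent.
\end{quote}

\begin{lem}\label{lem:rank}
Let $G$ be a DAG and $S\subseteq V$. The principal minor $\det C_S$ is not identically zero on $\Theta_G$ if and only if $S$ is the vertex set of an elementary subgraph of $G_M$.
\end{lem}

\begin{pf}
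A nonzero term of $\det C_S$ covers $S$ by disjoint edges and cycles of $G_M$, and even cycles can be split into edges. This proves necessity.

For sufficiency, put $B=HH^T-M$, so that $C=-M^{-1/2}BM^{-1/2}$. The minor $\det B_S$ is a polynomial in the entries $H_{ik}$ with $v_i\in e_k$, and these range over an open set. It is enough to find any real values of these entries for which $\det B_S\ne0$.

Call a subset of a hyperedge with at least two elements a \textit{group}. By hypothesis, $S$ can be partitioned into groups and odd cycles of $G_M$. Choose such a partition with the fewest vertices in cycles and, subject to this, the fewest parts. Its cycles are then chordless. Assign to each group, and to each edge of each cycle, a hyperedge containing it. No hyperedge is assigned twice, because each possible coincidence gives a better partition:
\begin{itemize}
\item Two groups in the same hyperedge can be merged.
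\item If a group shares its hyperedge with an edge $uv$ of a cycle, move $u$ into the group and split the rest of the cycle into edges.
\item If edges $uv$ and $u'v'$ of different cycles share a hyperedge, form the group $\{u,u'\}$ and split the rest of both cycles into edges.
\item If two edges of one cycle share a hyperedge, that chordless cycle is a triangle inside the hyperedge and can be made a group.
\end{itemize}
Set $H_{ik}=1$ if $v_i$ belongs to the group or edge to which $e_k$ is assigned, and $H_{ik}=0$ otherwise. Then $B_S$ is a direct sum of adjacency matrices of complete graphs of orders $q\ge2$ and of odd cycles. Their determinants are $\pm(q-1)$ and $2$.
\end{pf}

\subsection{Anchored Packings}

A \textit{lollipop} is an odd cycle $Z$ together with a path $z,t_1,\dots,t_m$, where $m\ge0$, that meets $Z$ only in $z$. This path is the \textit{tail}. A \textit{packing} is a vertex-disjoint union of one lollipop and a possibly empty elementary subgraph, whose components we call \textit{blocks}.

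The vertex set of a packing is also the vertex set of an elementary subgraph. Indeed, if $m$ is even we split $t_1,\dots,t_m$ into edges, and if $m$ is odd the lollipop has a spanning path of even order. Note also that a block has a spanning path starting at any of its vertices. So a block adjacent to the end of the tail can be absorbed into the tail.

A packing $F$ in $G_M$ is \textit{anchored} if $Z$ has an edge $ab$ whose ends have a common child $c$ such that one of the following holds:
\[
\text{(I)}\quad Z\text{ is the triangle }abc,\qquad\qquad
\text{(II)}\quad z=a\text{ and }t_1=c .
\]
There are two ways of converting a packing $F$ of form (II) to form (I).
\begin{itemize}
\item[(C1)] If $m=1$, then $V(F)$ carries a packing of form (I). Use the triangle $abc$, with the rest of $Z$ as its tail.
\item[(C2)] If $d\notin V(F)$ is adjacent to both ends of an edge $xy\ne ab$ of $Z$, then $V(F)\cup\{d\}$ carries a packing of form (I). Use the triangle $abc$ with tail $c,t_2,\dots,t_m$. Inserting $d$ between $x$ and $y$ and removing $a,b$ turns $Z$ into a path of even order, which we split into edges.
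\end{itemize}

\begin{lem}\label{lem:peel}
Let $G$ be a connected DAG with at least four vertices such that $G_M$ has a spanning anchored packing. Then there is a vertex $v$ such that $G-v$ is connected and $(G-v)_M$ has a spanning anchored packing.
\end{lem}

\begin{pf}
Consider the spanning packings of form (I) if there are any, and those of form (II) otherwise. Among them choose $F$ with the longest tail and, subject to this, the fewest marriages on its tail. In the first case $m\ge1$, since otherwise some block adjacent to the triangle could become a tail. In the second case $m\ge2$ by (C1). Put $v=t_m$. Then $v\notin V(Z)\cup\{c\}$, and by the choice of $F$ no vertex of a block is adjacent to $v$ in $G_M$.

We claim that $F-v$ is a subgraph of $(G-v)_M$. If not, it contains a marriage $xy$ whose only common child is $v$. This edge is not in a block, because $x$ is adjacent to $v$.

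Suppose that $xy$ lies on $Z$. It is not $ab$, whose ends have the child $c$, and in form (I) the other edges of $Z$ are not marriages. So we are in the second case. But then (C2), applied to $F-v$ with $d=v$, gives a spanning packing of form (I), a contradiction.

Suppose that $xy$ lies on the tail. Move $v$ from the end of the tail to the position between $x$ and $y$. The tail keeps its length and has fewer marriages. The form is also kept, since in form (II) the first edge $ac$ is not a marriage. This contradicts the choice of $F$ and proves the claim.

Thus $F-v$ is a spanning anchored packing of $(G-v)_M$. Every component of $G-v$ contains a neighbor of $v$. All these neighbors lie in the lollipop of $F-v$, which is connected in $(G-v)_M$. Hence $G-v$ is connected.
\end{pf}

\begin{lem}\label{lem:conn}
Let $G$ be a connected DAG in which some vertex has two parents, and let $\ell$ be the largest order of an anchored packing in $G_M$. There is a set $S$ of $\ell$ vertices such that the induced DAG $G[S]$ is connected and $(G[S])_M$ has a spanning anchored packing.
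\end{lem}

\begin{pf}
Let $F$ be any anchored packing of order $\ell$ and put $S=V(F)$. Suppose that a marriage $xy$ in $F$ has no common child in $S$, and let $d\notin S$ be a common child. If $xy$ is a block, replace it by the triangle $xyd$. If it lies on a cycle block, insert $d$ and split the resulting even cycle into edges. If it lies on the tail, insert $d$ there. If it lies on $Z$, then $F$ has form (II) and $xy\ne ab$, so (C2) applies. Each case gives an anchored packing of order $\ell+1$, which is impossible. Hence $F$ is a spanning anchored packing of $(G[S])_M$.

Now choose $F$ so that the vertex set $U$ of the component of $G[S]$ containing the lollipop is as large as possible. Suppose $U\ne S$, and take a shortest path in $G$ from $U$ to $S\setminus U$. It has interior vertices, and they lie outside $S$. Two adjacent vertices outside $S$ would form a new block, so there is exactly one interior vertex $w$. Let $u\in S\setminus U$ be the end of the path. If $u$ were on a cycle block, that cycle together with $w$ could be split into edges, giving order $\ell+1$. So $u$ lies in a block $uu'$, and $u'\notin U$. Replacing this block by $uw$ keeps the order equal to $\ell$ and enlarges $U$, a contradiction.
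\end{pf}

\begin{lem}\label{lem:size}
Let $G$ and $\ell$ be as in Lemma \ref{lem:conn}.
\begin{itemize}
\item[(a)] If $G_M$ has an elementary subgraph of order $k$ containing a cycle, then $\ell\ge k$.
\item[(b)] If $G_M$ has a matching with $\nu$ edges, then $\ell\ge2\nu-2$.
\end{itemize}
\end{lem}

\begin{pf}
(a) We may assume that the cycle $Z$ is chordless. It has an edge $ab$ whose ends have a common child $c$. This is clear if $Z$ contains a marriage. If it does not, the last vertex of $Z$ in a topological order is a child of both its neighbors on $Z$. These neighbors are then adjacent in $G_M$, and their edge belongs to $Z$ because $Z$ is chordless.

If $c\in V(Z)$, then $Z=abc$ and we have form (I). Otherwise start a tail with $a,c$, and continue it through the component of the elementary subgraph containing $c$, if there is one. This gives form (II).

(b) Take $a\to c\leftarrow b$. Use the triangle $abc$ as the cycle and the matching edges disjoint from it as blocks. At most three matching edges have exactly one end in the triangle. If there are any, use one as the tail. At most two matched vertices are lost.
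\end{pf}

\subsection{Proof of Theorem 1}

\begin{pf}
The rank of a symmetric matrix is the largest size of a nonzero principal minor. So Lemma \ref{lem:rank} gives the statement on rank, and shows that $s_k$ vanishes identically for $k\notin\Ord(G_M)$.

If $G$ has tree type, its elementary subgraphs are matchings of $G$. Adding the edges of a maximum matching one at a time gives ranks $2,4,\dots,r$, and $(\ast)$ applies.

Otherwise, take the DAG $G[S]$ from Lemma \ref{lem:conn}, apply Lemma \ref{lem:peel} until three vertices remain, and then pass to a single edge. By Lemma \ref{lem:rank}, these nested subgraphs of $G$ have maximum ranks $2,3,\dots,\ell$. The DAG $G$ itself has maximum rank $r$.

If $G$ is ordinary, then $r-1$ and $r$ both belong to $\Ord(G_M)$. One of them is odd, and an elementary subgraph of odd order contains a cycle. Lemma \ref{lem:size}(a) gives $\ell\ge r-1$, so $s_2,\dots,s_r$ are independent by $(\ast)$.

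If $G$ is exceptional, an elementary subgraph of order $r$ has no cycle, since removing a vertex of a cycle would give order $r-1$. So $r$ is twice the matching number. Since $3\in\Ord(G_M)$ and $r-1\notin\Ord(G_M)$, we have $r\ge6$. Lemma \ref{lem:size}(b) gives $\ell\ge r-2$, so $s_2,\dots,s_{r-2},s_r$ are independent by $(\ast)$.

Independent functions are not identically zero, so $\Ord(G_M)$ is as stated in each case.
\end{pf}

\section{Theorem 2}

In the next two lemmas $\Gamma$ is connected and not bipartite, and $T$ is a shortest odd cycle of $\Gamma$. Let $k_0$ and $k_1$ be the largest even and the largest odd element of $\Ord(\Gamma)$. A packing of order $k$ shows that $k$ and $k-1$ both belong to $\Ord(\Gamma)$: for the latter, remove the end of the tail, or a vertex of $Z$ if $m=0$. In particular $k_0\ge k_1-1$.

\subsection{The Largest Packing}

The following proof uses the alternating forests of Edmonds \cite{edmonds}.

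\begin{lem}\label{lem:aug}
The largest order of a packing in $\Gamma$ is $\min(k_0,k_1)+1$.
\end{lem}

\begin{pf}
The upper bound follows from the preceding remark. Let $R$ be an elementary subgraph of order $k_1$. It contains a cycle, so it is a packing, and this settles the case $k_0=k_1-1$. Assume now that $k_0>k_1$.

We grow a forest whose roots are the vertices outside $R$. Initially $P$ is the set of roots and $N$ is empty. While some $x\in P$ is adjacent to a vertex $u$ of a single-edge component $uu'$ of $R$ that is not yet in the forest, add the path $x,u,u'$, putting $u$ in $N$ and $u'$ in $P$. At the end, $|P|-|N|=|V(\Gamma)|-k_1$.

Suppose that all neighbors of vertices of $P$ lie in $N$. In any elementary subgraph, sending each vertex to its partner or to its successor on a cycle is injective. So the subgraph contains at most $|N|$ vertices of $P$, and its order is at most $k_1$. This contradicts $k_0>k_1$. Hence some $x\in P$ has a neighbor $y$ that lies in $P$ or on a cycle of $R$.

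If $y$ is on a cycle, exchange the edges in and out of $R$ along the path from the root to $x$. This covers the root and frees $x$, which we attach to $y$ as a tail. If $y\in P$ is in the same tree as $x$, then $xy$ closes an odd cycle. Exchange edges along the path from the root to that cycle, and use the cycle as a component. Both cases give a packing of order $k_1+1$. If $y\in P$ were in another tree, exchanging along the path through $xy$ between the two roots would give an elementary subgraph of order $k_1+2$, which is impossible.
\end{pf}

\subsection{Deleting an Edge}

\begin{lem}\label{lem:del}
If $\Gamma\ne T$, there is a proper connected subgraph of $\Gamma$ that contains $T$ and for which $k_0+k_1$ is smaller by at most $2$.
\end{lem}

\begin{pf}
Call an edge \textit{removable} if it is not in $T$ and it either lies on a cycle or has an end of degree one. Deleting it, along with any vertex that becomes isolated, leaves a connected graph containing $T$. Put $h=\min(k_0,k_1)+1$. We first find a removable edge $f$ such that $\Gamma-f$ has a packing of order at least $h-1$.

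Choose a packing $F$ of order $h$ with the longest tail, and let $L$ be its lollipop. Suppose $m=0$. A neighbor of $Z$ outside $Z$ would give a longer tail or a larger packing, so $Z$ spans $\Gamma$. Since $\Gamma\ne T$, the cycle $Z$ has a chord, which gives a spanning lollipop with a longer tail. Therefore $m\ge1$. For the same reason, all neighbors of $x=t_m$ lie in $L$. If $x$ has degree one, let $f$ be its edge and use $F-x$.

Otherwise add a second edge at $x$ to $L$. The resulting graph $L^+$ is connected, has minimum degree at least two, and has one more edge than it has vertices. If it contains an even cycle, choose an edge $f$ of that cycle not in $T$. If it does not, it contains two edge-disjoint odd cycles, and we choose an edge $f$ of one of them not in $T$. In both cases $f$ is removable and $L^+-f$ still contains an odd cycle. In the first case this is $Z$ or lies in the symmetric difference of $Z$ and the even cycle.

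So $L^+-f$ is connected, its unique cycle is odd, and it has at most two leaves. If it has at most one leaf, it is a lollipop. If it has two, take the path from the cycle to one leaf as the tail. The remaining vertices form a path, which we split into edges after discarding at most one vertex. With the blocks of $F$, this is the required packing.

Now suppose $k_0=k_1-1$, so that $h=k_1$. The packing shows that deleting $f$ preserves $k_0$ and lowers $k_1$ by at most $2$. Suppose instead that $k_0>k_1$, so that $h-1=k_1$. Then $k_1$ is preserved. To bound the change in $k_0$, take an elementary subgraph of order $k_0$. If $f$ is one of its components, remove it. If $f$ lies on one of its cycles, parity forces a second cycle, and we remove an end of $f$ and a vertex of the second cycle. So $k_0$ falls by at most $2$.
\end{pf}

\subsection{Proof of Theorem 2}

\begin{pf}
Expanding the principal minors shows that $s_k$ vanishes identically for $k\notin\Ord(\Gamma)$. For $k\in\Ord(\Gamma)$, the adjacency matrix of an elementary subgraph of order $k$ has rank $k$, so $s_k$ does not vanish identically. If $\Gamma$ is bipartite, apply $(\ast)$ to nested matchings.

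Otherwise let $g$ be the length of $T$. The set
\[
\Ord^+(\Gamma)=\{2,4,\dots,k_0\}\cup\{g,g+2,\dots,k_1\}
\]
contains $\Ord(\Gamma)$. We show by induction on the number of edges that the $s_k$ with $k\in\Ord^+(\Gamma)$ are independent. If $\Gamma=T$, apply $(\ast)$ to nested matchings followed by $T$. If $\Gamma\ne T$, let $\Gamma'$ be given by Lemma \ref{lem:del}. It has the same value of $g$. If $\Ord^+(\Gamma')=\Ord^+(\Gamma)$, we are done by induction. Otherwise the two sets differ in a single element $k\in\{k_0,k_1\}$. Then $s_k$ vanishes identically for $\Gamma'$ but not for $\Gamma$, and Lemma \ref{lem:ind} completes the induction.
\end{pf}

\section{Theorem 3}

For a connected DAG $G$, let $\Phi_G:\Theta_G\to\R^{\Ord(G_M)}$ be the map with coordinates $s_k$. We use the Jacobian criterion: the coordinates of a real rational map on an open set are algebraically independent if and only if the map is a submersion almost everywhere. This is also equivalent to its image having nonempty interior. By Theorem \ref{thm:dag}, $\Phi_G$ has these properties. So does the product of these maps over the components of an arbitrary DAG.

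\subsection{Recovering the Signature}

\begin{lem}\label{lem:recover}
The rule following Theorem \ref{thm:id} almost surely returns the signature.
\end{lem}

\begin{pf}
A component $G'$, with $r=r(G'_M)$, contributes the roots of
\[
x^r+\sum_{k\in\Ord(G'_M)}(-1)^ks_kx^{r-k},
\]
where the $s_k$ are those of $G'$. Almost surely these roots, taken over all components, are exactly the nonzero eigenvalues of $C$. Divide them into \textit{atoms}: the roots from a component of tree type form pairs $\pm\theta$, and the roots from any other component form one atom. If there are $t$ atoms, all $2^t$ unions of atoms have sum zero.

Consider $\prod_J\big(y-\sum_{i\in J}\theta_i\big)$, where $J$ runs over all subsets of the indices of the roots. Its coefficient of $y^{2^t}$ is symmetric in the roots, so it is a polynomial $Q$ in the coefficients $s_k$ of the components. We have $Q\ne0$ exactly when the unions of atoms are the only subsets with sum zero. These coefficients are algebraically independent. So $Q\ne0$ almost surely, provided that $Q$ is not the zero polynomial.

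To check this, give the atoms of tree, ordinary and exceptional components the values
\[
(1,-1),\qquad(1,\dots,1,1-r),\qquad(1,\dots,1,u,u^{-1})\ \text{ with }u+u^{-1}=2-r,
\]
respectively. Each list has sum zero, and the last also has reciprocal sum zero. Since $r\ge6$ in the last case, $u$ is irrational. Hence no list has a proper nonempty sublist with sum zero. Now multiply the $t$ atoms by real numbers that are algebraically independent over $\mathbb{Q}$. The resulting polynomials have the required form, and $Q\ne0$ for them.

So the atoms are almost surely the minimal nonempty sublists with sum zero. Exactly $\nu_0$ of them have size two, since the others have size $r\ge3$. The reciprocal sum of a larger atom is $s_{r-1}/s_r$. By Theorem \ref{thm:dag}, it is zero for an exceptional component and almost surely nonzero for an ordinary one.
\end{pf}

\subsection{Standard Networks}

For $n\ge3$, let $U_n$ consist of a complete DAG on $u_1,\dots,u_n$ and edges $u_i\to w_i$ to $n$ further vertices. Its moral graph has a perfect matching, and an elementary subgraph containing a cycle misses at least three of the $w_i$. So $U_n$ is exceptional with $r=2n$.

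For a connected DAG $G$ with $r=r(G_M)$, define $G^*$ to be a union of $r/2$ disjoint edges if $G$ has tree type, a complete DAG on $r$ vertices if $G$ is ordinary, and $U_{r/2}$ if $G$ is exceptional. Add isolated vertices so that $G^*$ has as many vertices as $G$. Then $\Ord(G^*_M)=\Ord(G_M)$, and we define $\Phi_{G^*}$ as before. A single edge produces every spectrum $\pm a$ of $C$ with $|a|<1$. So the image of $\Phi_{G^*}$ has nonempty interior in the tree case as well.

\begin{lem}\label{lem:overlap}
There are points $\xi\in\Theta_G$ and $\xi^*\in\Theta_{G^*}$ with $\Phi_G(\xi)=\Phi_{G^*}(\xi^*)$ at which the two maps are submersions.
\end{lem}

\begin{pf}
For each map, the values taken at points of submersion form an open set that is dense in the image. It is therefore enough to show that the image of $\Phi_G$ meets the interior of the image of $\Phi_{G^*}$.

If $G$ has tree type, this holds because $G$ contains a copy of $G^*$.

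Let $G$ be ordinary. Any $r$ positive numbers with sum $r$ are the eigenvalues of a positive definite matrix with unit diagonal \cite{horn}. By Cholesky factorization, that matrix is $\Omega$ for a complete DAG. So the image of $\Phi_{G^*}$ contains the image of $\Phi_G$, which has nonempty interior.

Let $G$ be exceptional with $r=2n$. A maximum matching of $G_M$ contains no marriage $ab$. Otherwise we could replace $ab$ by the triangle $abc$, where $c$ is a common child, and drop the partner of $c$ if it has one. This would give an elementary subgraph of order $r+1$ or $r-1$. Hence $G$ contains $n$ disjoint edges, and it produces every spectrum $\pm a_1,\dots,\pm a_n$ with $|a_i|<1$, padded with zeros. It remains to find one such spectrum in the interior of the image of $\Phi_{U_n}$.

Let $W$ be a symmetric hollow $n\times n$ matrix, let $D=\mathrm{diag}(d_1,\dots,d_n)$, and put
\[
C=\begin{pmatrix}W&D\\D&0\end{pmatrix},\qquad
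\chi(x)=\det(xI-C)=\det(x^2I-xW-D^2).
\]
Whenever $I-C$ is positive definite, it is $\Omega$ for $U_n$. Indeed, give the column $w_i$ of $H$ the entries $1$ at $w_i$ and $-d_i$ at $u_i$. Take the other columns from a triangular factorization of the Schur complement $I-W-D^2$.

Choose distinct $d_i\in(0,1)$. Put $W_{1j}=W_{j1}=\delta$ for $j\ge2$, where $\delta>0$ is small, and set all other entries of $W$ to zero. Then $\|C\|<1$ and $C$ is supported on a tree, so $\chi$ is even. The $n$ derivatives $\partial\chi/\partial d_i$ are even polynomials. At $\delta=0$ they equal $-2d_i\prod_{l\ne i}(x^2-d_l^2)$, so they are linearly independent for small $\delta$. For $3\le j\le n$, the only cycle created by the edge $u_2u_j$ is the triangle $u_1u_2u_j$. Varying $W_{2j}=W_{j2}$ therefore gives
\[
\frac{\partial\chi}{\partial W_{2j}}=-2\delta^2x^3\prod_{l\ne1,2,j}(x^2-d_l^2).
\]
These $n-2$ polynomials are odd, and evaluation at $d_3,\dots,d_n$ shows that they are linearly independent. In total we have $2n-2=|\Ord(G_M)|$ independent derivatives. So this symmetric spectrum gives an interior point of the image of $\Phi_{U_n}$.
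\end{pf}

\subsection{Proof of Theorem 3}

\begin{pf}
By Lemma \ref{lem:recover}, every function of the signature is spectrally identifiable.

Conversely, let $\psi$ be identified by $f$. Given any DAG $G$, form $G^*$ by replacing each component with its standard network. Up to relabeling, which does not affect spectra, $G^*$ depends only on $p$ and the signature. Fix one labeling for each signature. It suffices to show that $\psi(G)=\psi(G^*)$.

Let $\Phi$ and $\Phi^*$ be the products of the maps $\Phi_{G'}$ and $\Phi_{(G')^*}$ over the components $G'$ of $G$. By Lemma \ref{lem:overlap}, they take a common value $y$ at points of submersion. Let $Y\subseteq\Theta_G$ and $Y^*\subseteq\Theta_{G^*}$ be sets of full measure on which $f$ returns $\psi(G)$ and $\psi(G^*)$, respectively. In suitable local coordinates a submersion is a projection. By Fubini's theorem, almost every point near $y$ therefore lies in both $\Phi(Y)$ and $\Phi^*(Y^*)$. Such a point determines a single spectrum, at which $f$ equals both $\psi(G)$ and $\psi(G^*)$.
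\end{pf}

\end{document}
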